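\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\W{\mathcal{W}}
\def\B{\mathcal{B}}
\def\M{\mathcal{M}}
\def\db{\overline{d}}
\def\Ab{\overline{A}}
\def\Sz{\mathbf{Sz}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{The Hannan and Quinn Criterion up to the Szeg\H{o} Frontier\\
for Affine Causal Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

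\begin{abstract}
An affine causal process is defined as soon as its Lipschitz coefficients $\alpha_k$ are
summable and satisfy a contraction condition. The general theory of estimation and model
selection asks for more, namely a decay faster than $k^{-3/2}$, because the values preceding
the sample are unknown. We determine how much memory can really be handled. We construct a
quasi-likelihood in which the missing past is averaged under an estimated law. If
$\sum_k k\alpha_k^2<\infty$, which holds for every monotone summable sequence, it is
asymptotically equivalent to the likelihood that knows the infinite past. It then gives a
strongly consistent Hannan and Quinn criterion and root-$n$ normal estimators, for nonlinear
models with an unknown noise law. The condition is sharp: if the weight $k$ is replaced by any
weight $o(k)$, there is a family in which no estimator is root-$n$ consistent. Under
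$\sum_k k^s\alpha_k^2<\infty$ with $0<s<1$, the optimal rate is $n^{-s/2}$, and the same
procedure attains it. By contrast, for $\alpha_k\asymp k^{-\gamma}$ with $1<\gamma<3/2$, the
usual truncated quasi-likelihood can require a penalty of order $n^{3-2\gamma}$, so that even
BIC is inconsistent.
\end{abstract}
\hspace{0.92cm}\textbf{Key words}: Time series, model selection, infinite memory, initial
values, HQ criterion, strong Szeg\H{o} condition.

\section{\textsc{Introduction}}

A penalized likelihood criterion identifies the true model when its penalty exceeds what
superfluous parameters can gain by chance. For autoregressions, Hannan and Quinn \cite{hq}
showed that this gain is of order $\log\log n$, and Hannan \cite{hannan} treated ARMA models.
With infinite memory there is a second source of gain. The likelihood involves values that were
never observed, and a superfluous parameter can compensate for the error made in replacing
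them. This paper asks when that second gain can be removed.

We work with the two classes considered by Kamila \cite{kamila}. The noise $(\xi_t)_{t\in\Z}$ is
i.i.d., centered, with unit variance, and its law is unknown.

\medskip
\noindent\textbf{Class} $\mathcal{AC}(M_\theta,f_\theta)$:
$\quad X_t=M_\theta(X_{t-1},X_{t-2},\ldots)\,\xi_t+f_\theta(X_{t-1},X_{t-2},\ldots)$.

\smallskip
\noindent\textbf{Class} $\widetilde{\mathcal{AC}}(\widetilde H_\theta)$:
$\quad X_t=\xi_t\,\widetilde H_\theta(X^2_{t-1},X^2_{t-2},\ldots)^{1/2}$.

\medskip
\noindent They contain the AR$(\infty)$, ARCH$(\infty)$ and threshold ARCH$(\infty)$ processes
and their nonlinear versions. Both can be written as
\begin{equation}\label{eq:model}
Y_t=M_\theta(Y_{t-1},Y_{t-2},\ldots)\,\eta_t+f_\theta(Y_{t-1},Y_{t-2},\ldots),\qquad t\in\Z,
\end{equation}
with the following conventions. The table also gives the Gaussian contrast $\ell$ and its degree
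$p$ in $y$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Class & $Y_t$ & $\eta_t$ & functions in \eqref{eq:model} & $\ell(y,u,v)$ & $p$\\
\midrule
$\mathcal{AC}$ & $X_t$ & $\xi_t$ & $f_\theta,\ M_\theta$ & $(y-u)^2/v^2+2\log v$ & $2$\\
$\widetilde{\mathcal{AC}}$ & $X_t^2$ & $\xi_t^2$ &
$f_\theta=0,\ M_\theta(x)=\widetilde H_\theta(|x_1|,|x_2|,\ldots)$ & $y/v+\log v$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
The parameter ranges over a compact convex set $\Theta\subset\R^d$. We write $|\cdot|$ for the
Euclidean norm and $\|\cdot\|_\Theta$ for its supremum over $\Theta$. The usual regularity
condition of this literature is assumed throughout.

\medskip
\noindent\textbf{Hypothesis A}$(\alpha)$: {\it For every finitely supported sequence $x$, the map
$\theta\mapsto(f_\theta(x),M_\theta(x))$ is twice continuously differentiable. The vector
$J_\theta(x)$ formed by $f_\theta(x)$, $M_\theta(x)$ and their derivatives of orders one and two
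satisfies
\[
\|J_\theta(x)-J_\theta(y)\|_\Theta\le\sum_{k\ge1}\alpha_k|x_k-y_k|,
\qquad\text{with}\quad\sum_{k\ge1}\alpha_k<\infty .
\]}
These functions extend by continuity to all $x$ with $\sum_k\alpha_k|x_k|<\infty$. Let
$\alpha_k(f_\theta)$ and $\alpha_k(M_\theta)$, both at most $\alpha_k$, be the best Lipschitz
constants of $f_\theta$ and $M_\theta$ in the $k$th variable. For a law $P$ on $\R$ with a
moment of order $r\ge1$, not necessarily centered, put
\[
\rho_r(\theta,P)=\sum_{k\ge1}\alpha_k(f_\theta)
+\Big(\int|x|^r\,dP\Big)^{1/r}\sum_{k\ge1}\alpha_k(M_\theta).
\]
Doukhan and Wintenberger \cite{dw} proved that if $\rho_r(\theta,P)<1$ and $\eta_t$ has law $P$,
then \eqref{eq:model} has a unique stationary solution in $L^r$ that is a measurable function of
$(\eta_u)_{u\le t}$. This solution is ergodic.

When $\alpha_k=O(k^{-\gamma})$, the models thus make sense for every $\gamma>1$. Their
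statistical theory stops earlier. Bardet and Wintenberger \cite{bw} obtain asymptotic normality
of the quasi-maximum likelihood estimator (QMLE) for $\gamma>3/2$. Robinson and Zaffaroni
\cite{rz} meet the same bound for ARCH$(\infty)$ models and trace it to a truncation bias. In
model selection, Bardet, Kamila and Kengne \cite{bkk} prove weak consistency for $1<\gamma<2$
with penalties $n^\delta$, $\delta>2-\gamma$, and give numerical evidence that BIC can fail. The
Hannan and Quinn (HQ) criterion of \cite{kamila} is stated for $\gamma>2$, and the data-driven
criteria of \cite{bkk2} for $\gamma>7/2$. The closest result to ours is due to Kengne
\cite{kengne}, who proves strong consistency for $\gamma>3/2$ with any penalty $o(n)$ exceeding
a large multiple of $\log\log n$.

The main contribution of this paper is to locate the limit of inference in this class.
\begin{itemize}
\item If $\sum_k k\alpha_k^2<\infty$, the missing past has no asymptotic cost. A contrast built
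from the sample alone behaves like the likelihood with infinite past, and the HQ criterion based
on it is strongly consistent (Theorem \ref{theo:cons}). This covers all $\gamma>1$.
\item The truncated quasi-likelihood does not have this property. For $\gamma<3/2$, its minimal
penalty over the class is of order $n^{3-2\gamma}$ (Theorem \ref{theo:trunc}).
\item No procedure has this property when the weight $k$ is replaced by a weight $o(k)$. For the
weight $k^s$, the best rate is $n^{-s/2}$, and our procedure attains it without knowing $s$
(Theorems \ref{theo:rate} and \ref{theo:lower}).
\end{itemize}
For Gaussian linear autoregressions, $\sum_kk\alpha_k^2<\infty$ is the condition of the strong
Szeg\H{o} theorem, and it expresses that past and future have finite mutual information
\cite{ir}. Here the models are nonlinear and the noise need not have a density, so our arguments
rest on couplings. A simple form of averaging over the past is familiar for linear
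ARCH$(\infty)$ models, where presample squares are often set to the sample variance \cite{bbm}.
In a nonlinear model one needs the whole law of the past. That law must be estimated from
residuals which are themselves affected by the truncation.

Section \ref{sec:cons} gives the procedure, the assumptions and the results. Section
\ref{sec:ex} contains examples, and Section \ref{sec:proof} the proofs.

\section{\textsc{Model Selection Consistency}}\label{sec:cons}

\subsection{Model Selection Procedure}

We observe $Y_1,\ldots,Y_n$ from the stationary solution of \eqref{eq:model} with parameter
$\theta^*$ and noise law $P^*$. A model is a set $m\subset\{1,\ldots,d\}$ of cardinality $D_m$,
whose parameter set $\Theta(m)=\{\theta\in\Theta:\theta_i=0\text{ for }i\notin m\}$ is nonempty.
The family $\M$ of candidates contains the true model $m^*=\{i:\theta_i^*\ne0\}$.

Write $f^t_\theta=f_\theta(Y_{t-1},Y_{t-2},\ldots)$, and define $M^t_\theta$ and $J^t_\theta$ in
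the same way. The \emph{ideal} contrast, which uses the infinite past, is
\[
L_n(\theta)=-\frac12\sum_{t=1}^nq_t(\theta),\qquad q_t(\theta)=\ell(Y_t,f^t_\theta,M^t_\theta).
\]
Now let $\nu$ be a law on sequences $z=(z_0,z_{-1},\ldots)$ with $\sup_u\int|z_u|\,d\nu<\infty$.
Set
\begin{equation}\label{eq:avg}
f^t_\theta[\nu]=\int f_\theta(Y_{t-1},\ldots,Y_1,z_0,z_{-1},\ldots)\,\nu(dz),
\end{equation}
and define $M^t_\theta[\nu]$ and $J^t_\theta[\nu]$ in the same way. By dominated convergence,
this averaging commutes with differentiation in $\theta$. The \emph{averaged} contrast and its
residuals are
\[
L_n(\theta;\nu)=-\frac12\sum_{t=1}^nq_t(\theta;\nu),\quad
q_t(\theta;\nu)=\ell\big(Y_t,f^t_\theta[\nu],M^t_\theta[\nu]\big),\quad
\eta_t(\theta;\nu)=\frac{Y_t-f^t_\theta[\nu]}{M^t_\theta[\nu]} .
\]
Given a penalty $\kappa_n\ge0$, let
\begin{equation}\label{eq:cri}
\widehat\theta(m;\nu)\in\argmax_{\theta\in\Theta(m)}L_n(\theta;\nu),\qquad
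\widehat m(\nu)\in\argmin_{m\in\M}
\Big\{-2L_n\big(\widehat\theta(m;\nu);\nu\big)+\kappa_nD_m\Big\},
\end{equation}
with measurable choices in case of ties. The HQ criterion has $\kappa_n=2c\log\log n$, and BIC
has $\kappa_n=\log n$.

Two laws play a special role. The point mass $\nu_0$ at the zero sequence gives the usual
truncated quasi-likelihood. The law $\nu^*$ of $(Y_0,Y_{-1},\ldots)$ is the one we would like to
use, and we estimate it through the model. If $\rho_1(\theta,P)<1$, let $\nu_{\theta,P}$ be the
law of the past of the stationary solution with parameter $\theta$ and noise law $P$. Otherwise
let $\nu_{\theta,P}=\nu_0$.

\begin{algo}\label{algo}
\textbf{Estimation of the law of the past.} Start from $\nu_0$, and let $K=\lceil\log n\rceil$.
For $j=0,\ldots,K-1$:
\begin{enumerate}
\item compute a maximizer $\theta^{(j)}$ of $L_n(\theta;\nu_j)$ over $\Theta$;
\item form the empirical law $P^{(j)}$ of the residuals $\eta_t(\theta^{(j)};\nu_j)$,
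$1\le t\le n$;
\item set $\nu_{j+1}=\nu_{\theta^{(j)},P^{(j)}}$.
\end{enumerate}
Return $\widehat\nu_n=\nu_K$.
\end{algo}

The selected model is $\widehat m=\widehat m(\widehat\nu_n)$, and the final estimator is
$\widehat\theta_n=\widehat\theta(\widehat m;\widehat\nu_n)$. Both are functions of the sample
only. The integrals \eqref{eq:avg} are explicit for linear models. In general they can be
approximated by simulating the fitted model; our theorems concern their exact values.

\subsection{Assumptions}

The first four assumptions are of the same kind as those of \cite{bw,kamila,kengne}.

\medskip
\noindent\textbf{Assumption A1}: {\it $\theta^*$ is interior to $\Theta$, and
$(f^0_\theta,M^0_\theta)=(f^0_{\theta^*},M^0_{\theta^*})$ a.s.\ only for $\theta=\theta^*$.}

\smallskip
\noindent\textbf{Assumption A2}: {\it The matrix $F=\E[\partial^2_\theta q_0(\theta^*)]$ is
positive definite.}

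\smallskip
\noindent\textbf{Assumption A3}: {\it $M_\theta(x)\ge\underline h>0$ for all $\theta$ and $x$.}

\smallskip
\noindent\textbf{Assumption A4}: {\it $\rho_2(\theta^*,P^*)<1$ and
$\E|\eta_0|^{p+2}+\E|Y_0|^{p+2}<\infty$.}

\medskip
\noindent Assumption \textbf{A4} asks for four moments of $X_0$ in the class $\mathcal{AC}$ and
six in $\widetilde{\mathcal{AC}}$. It follows from $\rho_{p+2}(\theta^*,P^*)<1$. Assumption
\textbf{A1} excludes redundant parametrizations and boundary parameters, which raise separate
questions. We measure the memory by the following condition, where $0<s\le1$.

\medskip
\noindent\textbf{Condition} $\Sz(s)$: $\quad\sum_{k\ge1}k^s\alpha_k^2<\infty$.

\medskip
\noindent If $(\alpha_k)$ is non-increasing, then $k\alpha_k\le\sum_i\alpha_i$, and therefore
$\sum_kk\alpha_k^2\le(\sum_i\alpha_i)^2$. So $\Sz(1)$ \emph{adds nothing to summability for
monotone coefficients}. It holds for $\alpha_k=O(k^{-\gamma})$ with any $\gamma>1$, and for
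$\alpha_k=O(k^{-1}(\log k)^{-2})$.

\subsection{Consistency Result}

Two propositions prepare the main theorem. The first bounds the error
\[
e_t=\big|J^t_{\theta^*}[\nu^*]-J^t_{\theta^*}\big|
\]
that remains after averaging under the true law of the past.

\begin{proposition}\label{prop:key}
Under \textbf{A4} and $\Sz(s)$, we have $\sum_{t\ge1}t^{s-1}\,\E[e_t^2]<\infty$.
\end{proposition}

For $s=1$ these errors are square summable, however slowly the truncation errors decay. The
second proposition shows that estimating $\nu^*$ does not spoil this. Define the scores
\[
S_n=\sum_{t=1}^n\partial_\theta q_t(\theta^*),\qquad
S_n(\nu)=\sum_{t=1}^n\partial_\theta q_t(\theta^*;\nu).
\]

\begin{proposition}\label{prop:score}
Assume \textbf{A1--A4}. Under $\Sz(1)$, the difference $S_n(\widehat\nu_n)-S_n$ is
$o_P(\sqrt n)$ and almost surely $o(\sqrt{n\log\log n})$. Under $\Sz(s)$ with $s<1$, it is almost
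surely $o(n^{1-s/2})$.
\end{proposition}

Let $G=\E[\partial_\theta q_0(\theta^*)\,\partial_\theta q_0(\theta^*)^\top]$. Let $\Pi_m$ be the
$d\times d$ matrix obtained by inverting the block $(F_{ij})_{i,j\in m}$ and filling the other
entries with zeros. Then $F^{1/2}\Pi_mF^{1/2}$ is an orthogonal projection whose range increases
with $m$. Hence $\Gamma_m=\Pi_m-\Pi_{m^*}$ is positive semidefinite for $m\supseteq m^*$. Put
\[
\lambda(m)=\lambda_{\max}\big(\Gamma_m^{1/2}G\,\Gamma_m^{1/2}\big),\qquad
c_{min}=\max_{m\in\M,\ m\supsetneq m^*}\frac{\lambda(m)}{2(D_m-D_{m^*})},
\]
with $\max\emptyset=0$. Finally, let
\[
\Lambda_n(m;\nu)=2\max_{\Theta(m)}L_n(\cdot\,;\nu)-2\max_{\Theta(m^*)}L_n(\cdot\,;\nu).
\]
We write $\Lambda_n(m)$ and $\widehat\theta(m)$ for the likelihood ratio and the estimator
obtained from the ideal contrast.

\begin{theo}\label{theo:cons}
Assume \textbf{A1--A4} and $\sum_kk\alpha_k^2<\infty$.
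\begin{enumerate}
\item For every $m\supseteq m^*$,
$\widehat\theta(m;\widehat\nu_n)-\widehat\theta(m)=o_P(n^{-1/2})$. The difference
$\Lambda_n(m;\widehat\nu_n)-\Lambda_n(m)$ is $o_P(1)$ and almost surely $o(\log\log n)$.
\item If $\kappa_n=o(n)$ and $\liminf_n\kappa_n/(2\log\log n)>c_{min}$, then
\[
\widehat m\xrightarrow[n\to\infty]{a.s.}m^*\qquad\text{and}\qquad
\sqrt n\,\big(\widehat\theta_n-\theta^*\big)\xrightarrow[n\to\infty]{\mathcal D}
\mathcal N\big(0,\Pi_{m^*}G\,\Pi_{m^*}\big).
\]
\item If $\limsup_n\kappa_n/(2\log\log n)<c_{min}$, then almost surely $\widehat m\ne m^*$ for
infinitely many $n$.
\end{enumerate}
\end{theo}

\begin{remark}
The new content is the first part. The other two follow from it by classical arguments, and
$c_{min}$ is the threshold one would have if the past were known. Suppose some candidate adds
exactly one parameter to $m^*$. For Gaussian noise, $G=2F$ and $c_{min}=1$, as in \cite{hq}. In
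the class $\widetilde{\mathcal{AC}}$, $G=(\E\xi_0^4-1)F$ and $c_{min}=(\E\xi_0^4-1)/2$. These
values are twice those stated in \cite{kamila}. In both cases $\lambda(m)$ does not grow with
$D_m$, as observed for i.i.d.\ data in \cite[Remark 2.8]{gvh}.
\end{remark}

\begin{remark}\label{rem:K}
If $\alpha_k=O(k^{-\gamma})$ with $1<\gamma<2$, the theorem remains true with any fixed number
$K$ of iterations such that $(K+1)(\gamma-1)>1/2$. One iteration is enough for $\gamma>5/4$.
\end{remark}

\subsection{The Minimal Penalty when Using the Truncated QMLE}

We now show that the change of contrast is necessary. Put
\[
A_t=\sum_{k\ge t}\alpha_k,\qquad\Ab_n=\frac1n\sum_{t=1}^nA_t .
\]
Our counterexamples concern the simplest selection problem in the class, which is to decide
whether an intercept is present when the dynamics $g$ is known:
\begin{equation}\label{eq:loc}
X_t=\theta_1+g(X_{t-1},X_{t-2},\ldots)+\theta_2\,\xi_t,\quad
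\Theta=[-1,1]\times[\tfrac12,2],\quad\M=\big\{\{2\},\{1,2\}\big\}.
\end{equation}
If $g$ has Lipschitz coefficients $\alpha_k$ with $\sum_k\alpha_k<1$, if $\theta^*$ is interior
and if $\E\xi_0^4<\infty$, then \textbf{A}$(\alpha)$ and \textbf{A1--A4} hold, with
$F=(\theta_2^*)^{-2}\mathrm{diag}(2,4)$.

\begin{theo}\label{theo:trunc}
Let $(\alpha_k)$ satisfy $\Sz(1)$.
\begin{enumerate}
\item Assume \textbf{A1--A4}. If $\kappa_n=o(n)$ and $\kappa_n/(\log\log n+n\Ab_n^2)\to\infty$,
then $\widehat m(\nu_0)\to m^*$ almost surely.
\item Suppose $\sum_k\alpha_k<1$ and $n\Ab_n^2/\log\log n\to\infty$. In \eqref{eq:loc}, take
$g(x)=\sum_k\alpha_k|x_k|$, $\theta^*=(0,1)$ and any noise with $\E\xi_0^4<\infty$. Then, for
$m=\{1,2\}$,
\[
\frac{\Lambda_n(m;\nu_0)}{n\Ab_n^2}\xrightarrow[n\to\infty]{a.s.}(\E|X_0|)^2
\qquad\text{and}\qquad
\frac{\widehat\theta_1(m;\nu_0)}{\Ab_n}\xrightarrow[n\to\infty]{a.s.}\E|X_0| .
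\]
In particular, if $\kappa_n=o(n\Ab_n^2)$, then almost surely $\widehat m(\nu_0)\ne m^*$ for all
large $n$.
\end{enumerate}
\end{theo}

For $\alpha_k\asymp k^{-\gamma}$ with $1<\gamma<2$, we have $n\Ab_n^2\asymp n^{3-2\gamma}$. The
truncated BIC is therefore consistent throughout the class exactly when $\gamma\ge3/2$. The tails
of a monotone summable sequence can decay arbitrarily slowly, so no single penalty $o(n)$ makes
the truncated criterion consistent under the assumptions of Theorem \ref{theo:cons}.

The bias of order $\Ab_n$ is also present when $\theta_1^*\ne0$, by the same proof. Hence the
asymptotic normality of the truncated QMLE for all $\gamma>1$, stated in Section 3.2 of the
preprint version of \cite{bkk}, does not hold.

\subsection{Optimality of the Szeg\H{o} Condition}

When $\Sz(1)$ is weakened, Algorithm \ref{algo} still gives a rate.

\begin{theo}\label{theo:rate}
Assume \textbf{A1--A4} and $\Sz(s)$ with $0<s<1$. Then
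$\widehat\theta(m;\widehat\nu_n)-\theta^*=o(n^{-s/2})$ almost surely for every $m\supseteq m^*$.
With $\kappa_n=n^{1-s}$, $\widehat m\to m^*$ almost surely.
\end{theo}

The last theorem applies to all procedures, whether or not they use a likelihood.

\begin{theo}\label{theo:lower}
Let $(w_k)$ and $(r_n)$ be positive sequences such that $w_k/k$ is non-increasing,
$r_n=O(n^{-a})$ for some $a>0$, and $\liminf_nw_nr_n^2=0$. There is a function $g$ with Lipschitz
coefficients satisfying
\[
\sum_{k\ge1}\alpha_k\le\frac12,\qquad\sum_{k\ge1}w_k\,\alpha_k^2<\infty,
\]
such that the family \eqref{eq:loc}, restricted to interior parameters and bounded noises, has
the following properties.
\begin{enumerate}
\item For every sequence of estimators $\widetilde\theta_n=\widetilde\theta_n(X_1,\ldots,X_n)$ of
the intercept, there are a fixed $\theta^*$ and a fixed noise law under which
$(\widetilde\theta_n-\theta_1^*)/r_n$ is not bounded in probability.
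\item There are sample sizes $n_j\to\infty$ and processes with intercepts $j\,r_{n_j}/32$ such
that every weakly consistent selection rule, given $n_j$ observations of the $j$th process,
selects the model without intercept with probability tending to one.
\end{enumerate}
\end{theo}

Let $w_k=o(k)$ be any positive weight. Replacing $w_k$ by its majorant $k\sup_{i\ge k}w_i/i$, we
may apply the theorem with $r_n=n^{-1/2}$. In \eqref{eq:loc}, the ideal estimator of $\theta_1$ is
the mean of the i.i.d.\ variables $X_t-g(X_{t-1},\ldots)$ and converges at rate $n^{-1/2}$. No
function of the sample can match it. Thus \emph{the weight $k$ in Theorem \ref{theo:cons} cannot
be replaced by any weight $o(k)$, whatever procedure is used}. Likewise, the choice $w_k=k^s$
shows that the rate in Theorem \ref{theo:rate} cannot be replaced by any prescribed
$r_n=o(n^{-s/2})$. These statements concern the class as a whole. A particular family, or a
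restricted set of noise laws, may allow better.

\section{\textsc{Examples}}\label{sec:ex}

In both examples we take $f_\theta(x)=\sum_{i=1}^{i_{\max}}\phi_ix_i$ and select the active lags.
We suppose that \textbf{A1--A4} hold.

\medskip
\noindent\textbf{Threshold volatility with hyperbolic weights.} Let
\[
M_\theta(x)=\omega+\sum_{k\ge1}k^{-\gamma}\big(b_+x_k^++b_-x_k^-\big),
\]
where $\omega,b_+,b_->0$ and $\gamma\ge\gamma_0>1$ are unknown. Differentiating twice in $\gamma$
gives $\alpha_k=O(k^{-\gamma_0}\log^2k)$, so Theorem \ref{theo:cons} applies for every
$\gamma_0>1$. Averaging replaces the missing $x_k^+$ and $x_k^-$ by their means under
$\widehat\nu_n$. No constant initial value can do this when the process takes both signs.

\medskip
\noindent\textbf{Volatility driven by averages over all horizons.} For a given $\gamma>1$, let
\[
M_\theta(x)=\omega+b\sum_{k\ge1}k^{-\gamma}\Big|\frac{x_1+\cdots+x_k}{k}\Big| .
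\]
Here $\alpha_k=O(\sum_{i\ge k}i^{-\gamma-1})=O(k^{-\gamma})$, and Theorem \ref{theo:cons} applies
again. This model is not additive in the lags, and \eqref{eq:avg} involves the joint law of
windows longer than the sample. Such laws have no empirical counterpart, which is why Algorithm
\ref{algo} obtains them from the fitted model.

\section{\textsc{Proofs}}\label{sec:proof}

The letter $C$ denotes finite constants that do not depend on $t$, $n$, $\theta$ or $\nu$. Let
$\W$ be the $L^1$ Wasserstein distance on $\R$, and $P_n$ the empirical law of
$\eta_1,\ldots,\eta_n$. For laws of the past we use a distance of Ornstein type \cite{gns},
\[
\db(\nu,\nu')=\inf\Big\{\sup_{u\le0}\E|Z_u-Z'_u|\ :\ Z\sim\nu,\ Z'\sim\nu'\Big\}.
\]
Put $\mu=\E|Y_0|$ and $\B=\{\nu:\db(\nu,\nu^*)\le\mu+1\}$. Since $\db(\nu_0,\nu^*)=\mu$, we have
$\nu_0\in\B$. Define
\[
R_t=1+\sum_{k\ge1}\alpha_k|Y_{t-k}|,\quad V_t=(1+|\eta_t|)^pR_t^p,\quad
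\zeta_n=\frac1n\sum_{t=1}^nV_te_t,\quad\beta_n=\frac1n\sum_{t=1}^nV_tA_t .
\]
The sequence $(V_t)$ is stationary and ergodic. It is square integrable, because $\eta_t$ is
independent of $R_t$ and $2p\le p+2$. Every $\nu\in\B$ satisfies $\int|z_u|\,d\nu\le2\mu+1$ for all
$u$. Hence Hypothesis \textbf{A}$(\alpha)$ gives, for $\nu\in\B$,
\begin{gather}
\|J^t_\theta\|_\Theta+\|J^t_\theta[\nu]\|_\Theta\le CR_t,\qquad
\|J^t_\theta[\nu]-J^t_\theta\|_\Theta\le\sum_{k\ge t}\alpha_k\big(|Y_{t-k}|+2\mu+1\big),
\label{eq:crude}\\
\|J^t_\theta[\nu]-J^t_\theta[\nu^*]\|_\Theta\le A_t\,\db(\nu,\nu^*).\label{eq:lipnu}
\end{gather}
These bounds hold pathwise and simultaneously for all $\nu\in\B$. They can therefore be applied to
laws that depend on the data. The lemmas used below are proved in Section \ref{sec:lem}.

\subsection{Proof of Theorem \ref{theo:cons}}

The proof of Proposition \ref{prop:score} shows that, almost surely, $\widehat\nu_n\in\B$ for
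large $n$. So Lemma \ref{lem:quad} applies with $\nu=\widehat\nu_n$.

\subsubsection{Overfitting Case}

Let $m\supseteq m^*$. Subtracting the expansions of Lemma \ref{lem:quad} for $m$ and $m^*$ gives,
almost surely and uniformly in $\nu\in\B$,
\begin{equation}\label{eq:LR}
\Lambda_n(m;\nu)=\frac1{2n}S_n(\nu)^\top\big(\Gamma_m+o(1)\big)S_n(\nu),\qquad
\Lambda_n(m)=\frac1{2n}S_n^\top\big(\Gamma_m+o(1)\big)S_n .
\end{equation}
By Lemma \ref{lem:lil}, $S_n$ is $O_P(\sqrt n)$ and almost surely $O(\sqrt{n\log\log n})$. The
first part of the theorem now follows from \eqref{eq:LR}, \eqref{eq:exp1} and Proposition
\ref{prop:score}. Together with \eqref{eq:lil}, it yields
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}\frac{\Lambda_n(m;\widehat\nu_n)}{\log\log n}=\lambda(m)\qquad a.s.
\end{equation}
The value of the criterion at $m$, minus its value at $m^*$, equals
\begin{equation}\label{eq:diff}
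\kappa_n(D_m-D_{m^*})-\Lambda_n(m;\widehat\nu_n).
\end{equation}
Under the hypothesis of the second part, \eqref{eq:limsup} shows that \eqref{eq:diff} is
eventually positive for every candidate $m\supsetneq m^*$. Under the hypothesis of the third
part, \eqref{eq:diff} is negative infinitely often for a model attaining the maximum in
$c_{min}$. This proves the third part.

\subsubsection{Misspecification/Underfitting Case}

Let $m\not\supseteq m^*$. By Lemma \ref{lem:quad}, $\Lambda_n(m;\widehat\nu_n)/n$ tends almost
surely to a negative constant. As $\kappa_n=o(n)$, the difference \eqref{eq:diff} is eventually
positive. The family $\M$ is finite, so $\widehat m=m^*$ for all large $n$, almost surely. Then
\eqref{eq:exp1} and Proposition \ref{prop:score} give
$\sqrt n(\widehat\theta_n-\theta^*)=-\Pi_{m^*}S_n/\sqrt n+o_P(1)$, and Lemma \ref{lem:lil} gives
the limit law. \qed

\subsection{Proof of Theorem \ref{theo:trunc}}

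Lemma \ref{lem:pert} with $\nu=\nu_0$, and Lemma \ref{lem:lil}, show that
\begin{equation}\label{eq:S0}
S_n(\nu_0)=O\big(\sqrt{n\log\log n}+n\Ab_n\big)\qquad a.s.
\end{equation}
By \eqref{eq:LR}, $\Lambda_n(m;\nu_0)=O(\log\log n+n\Ab_n^2)$ for $m\supseteq m^*$. The other
models are excluded as in the previous proof. This gives the first part.

In the second part, $f^t_{\theta^*}[\nu_0]=f^t_{\theta^*}[\nu^*]-\mu A_t$ with $\mu=\E|X_0|>0$. The
first coordinate of $S_n(\nu_0)$ is therefore
\[
-2\sum_{t=1}^n\big(X_t-f^t_{\theta^*}[\nu_0]\big)
=-2\sum_{t=1}^n\xi_t-2\sum_{t=1}^n\big(f^t_{\theta^*}-f^t_{\theta^*}[\nu^*]\big)-2n\mu\Ab_n .
\]
Almost surely, the first sum on the right is $O(\sqrt{n\log\log n})$, and the second is at most
$n\zeta_n=o(\sqrt n)$ in absolute value. So this coordinate equals $-2n\mu\Ab_n(1+o(1))$. The whole
vector is $O(n\Ab_n)$ by \eqref{eq:S0}. Since $\Pi_m=\mathrm{diag}(1/2,1/4)$ and
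$\Gamma_m=\mathrm{diag}(1/2,0)$, the two limits follow from \eqref{eq:LR} and \eqref{eq:exp1}.
\qed

\subsection{Proof of Theorem \ref{theo:rate}}

Proposition \ref{prop:score} and Lemma \ref{lem:lil} give $S_n(\widehat\nu_n)=o(n^{1-s/2})$
almost surely. The rate follows from \eqref{eq:exp1}. By \eqref{eq:LR},
$\Lambda_n(m;\widehat\nu_n)=o(n^{1-s})$ for $m\supseteq m^*$, which excludes overfitting. The other
models are excluded as before. \qed

\subsection{Proof of Theorem \ref{theo:lower}}

The intercept will be encoded in the parities of the digits of the noise. The function $g$ reads
these parities at lag one and subtracts the intercept. It also adds to the $j$th digit a few fair
coins taken from a remote past. While these coins are unobserved they hide the parity, much as a
dither signal hides a quantization grid \cite{schuchman}.

\medskip
\noindent\textbf{Step 1: Hiding a parity.} Fix an integer $I\ge2$ with $aI>4$. For an integer
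$l\ge1$, put $N=Il$. For $b\in\{0,1\}$, let $\pi_{N,b}$ be the binomial law with parameters
$(N,1/2)$, conditioned to have parity $b$. Its generating function is
\[
\Big(\frac{1+z}2\Big)^N+(-1)^b\Big(\frac{1-z}2\Big)^N ,
\]
so its mean is $N/2$ for both values of $b$. Add to a variable of law $\pi_{N,b}$ the sum of $I$
independent fair coins with values in $\{0,1\}$. Let $|\cdot|_1$ be the sum of the absolute values
of the coefficients of a polynomial. This norm is submultiplicative and is unchanged by
$z\mapsto-z$. The total variation distance between the laws obtained for $b=0$ and $b=1$ is thus
\begin{equation}\label{eq:tv}
\Big|\Big(\frac{1-z}2\Big)^{N}\Big(\frac{1+z}2\Big)^{I}\Big|_1
\le\Big|\Big(\frac{1+z}2\Big)^{l}\,\frac{1-z}2\Big|_1^{\,I}
=\Big(2^{-l}\binom{l}{\lfloor l/2\rfloor}\Big)^{I}\le l^{-I/2}.
\end{equation}
The equality uses the unimodality of the binomial coefficients.

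\medskip
\noindent\textbf{Step 2: The scales.} Put $n_0=\varepsilon_0=1$. For $j\ge1$, choose $n_j$
successively so that, with
\[
l_j=\lceil n_j^{a/2}\rceil,\qquad N_j=Il_j,\qquad\varepsilon_j=j\,r_{n_j},
\]
we have
\begin{equation}\label{eq:scales}
n_j\ge(I+1)n_{j-1},\quad\varepsilon_j(N_j+1)\le\frac{\varepsilon_{j-1}}8,\quad
n_jl_j^{-I/2}\le\frac1j,\quad w_{n_j}\varepsilon_j^2\le2^{-j}.
\end{equation}
The first three conditions hold for all large $n_j$, because $r_n=O(n^{-a})$ and $aI>4$. The last
holds for arbitrarily large $n_j$, because $\liminf w_nr_n^2=0$. The second condition implies, for
$j\ge0$,
\begin{equation}\label{eq:tails}
\sum_{i\ge j}\varepsilon_i\le\frac87\,\varepsilon_j,\qquad
\sum_{i>j}\varepsilon_i(N_i+1)\le\frac{\varepsilon_j}7 .
\end{equation}

\medskip
\noindent\textbf{Step 3: The function $g$.} Consider digit strings $D=(D_0,D_1,\ldots)$ with
$D_0\in\{0,1\}$ and $D_j\in\{0,\ldots,N_j\}$ for $j\ge1$. Let $[D_j]\in\{0,1\}$ be the parity of
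$D_j$, and set
\[
u(D)=2D_0-1+\sum_{j\ge1}\varepsilon_j\Big(D_j-\frac{N_j}2+\frac{[D_j]}{32}\Big).
\]
Suppose that $D$ and $D'$ first differ at index $j$. By \eqref{eq:tails},
$|u(D)-u(D')|\ge\varepsilon_j(1-\frac1{32}-\frac17)\ge\varepsilon_j/2$ if $j\ge1$, and
$|u(D)-u(D')|\ge1$ if $j=0$. So $u$ is injective, and we may define on its range
\[
h_0(u(D))=D_0,\qquad h_1(u(D))=\frac1{32}\sum_{j\ge1}\varepsilon_j[D_j].
\]
For $D$ and $D'$ as above, the values of $h_1$ differ by at most $\varepsilon_j/16$. Hence $h_0$ is
$1$-Lipschitz and $h_1$ is $\frac18$-Lipschitz. Extend both to $\R$ with the same constants. For a
bounded sequence $v=(v_1,v_2,\ldots)$, put
\[
\Phi(v)=-h_1(v_1)+\sum_{j\ge1}\varepsilon_j\sum_{i=2}^{I+1}h_0(v_{in_j}).
\]
All the indices appearing here are distinct. So $\Phi$ has Lipschitz coefficients
$\varphi_1=1/8$, $\varphi_{in_j}=\varepsilon_j$ for $2\le i\le I+1$, and $\varphi_k=0$ otherwise. By
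\eqref{eq:tails}, \eqref{eq:scales} and the inequality $w_{in}\le iw_n$,
\[
\sum_k\varphi_k\le\frac18+\frac17<\frac13,\qquad
\sum_kw_k\varphi_k^2\le w_1+I(I+1)\sum_{j\ge1}2^{-j}<\infty .
\]
For a bounded sequence $x$, the system $v_i=x_i-\Phi(v_{i+1},v_{i+2},\ldots)$, $i\ge1$, has a unique
bounded solution $v(x)$, by the contraction principle in $\ell^\infty$. Define $g(x)=\Phi(v(x))$.
Iterating the inequality
\[
|v_i(x)-v_i(y)|\le|x_i-y_i|+\sum_k\varphi_k\,|v_{i+k}(x)-v_{i+k}(y)|
\]
shows that $g$ has Lipschitz coefficients $\alpha=\sum_{i\ge1}\varphi^{*i}$, where $*$ denotes
convolution. Then $\sum_k\alpha_k\le1/2$, and $\sum_kw_k\alpha_k^2<\infty$ by Lemma \ref{lem:conv}.

\medskip
\noindent\textbf{Step 4: The processes.} Fix $b=(b_j)_{j\ge1}$ with $b_j\in\{0,1\}$. Under $\P_b$,
let the variables $D_{j,t}$, $j\ge0$, $t\in\Z$, be independent. The $D_{0,t}$ are fair coins, and
$D_{j,t}$ has law $\pi_{N_j,b_j}$ for $j\ge1$. The variables $U_t=u(D_{0,t},D_{1,t},\ldots)$ are
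i.i.d.\ and bounded, with mean
\[
\theta_1(b)=\frac1{32}\sum_{j\ge1}\varepsilon_jb_j\in[0,1).
\]
By \eqref{eq:tails}, their standard deviation $\theta_2(b)$ lies in $[1,8/7]$. Put
$\xi_t=(U_t-\theta_1(b))/\theta_2(b)$ and $X_t=U_t+\Phi(U_{t-1},U_{t-2},\ldots)$. Uniqueness in Step
3 gives $v(X_{t-1},X_{t-2},\ldots)=(U_{t-1},U_{t-2},\ldots)$. So $X$ is the stationary solution of
\eqref{eq:loc} with parameter $(\theta_1(b),\theta_2(b))$ and noise $\xi$. Since
$h_1(U_{t-1})=\theta_1(b)$, the intercept cancels:
\begin{equation}\label{eq:X}
X_t=2D_{0,t}-1+\sum_{j\ge1}\varepsilon_j\Big(E_{j,t}-\frac{N_j}2\Big),\qquad
E_{j,t}=D_{j,t}+\sum_{i=2}^{I+1}D_{0,t-in_j}.
\end{equation}

\medskip
\noindent\textbf{Step 5: The bit $b_j$ cannot be seen at time $n_j$.} Fix $j$, and let $t$ range
over $1,\ldots,n_j$. The times $t-in_j$, $2\le i\le I+1$, are distinct and lie in
$(-(I+1)n_j,-n_j]$. No other coin in \eqref{eq:X} has its time in this interval. Indeed, the term
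$D_{0,t}$ and the levels below $j$ use times greater than $-(I+1)n_{j-1}\ge-n_j$. The levels above
$j$ use times at most $n_j-2n_{j+1}\le-(I+1)n_j$.

Consequently, $(X_t)_{1\le t\le n_j}$ is the sum of two independent vectors. The first is
$\varepsilon_j(E_{j,t})_{1\le t\le n_j}$, whose entries are i.i.d. The law of the second does not
depend on $b_j$. Let $b'$ be obtained from $b$ by changing $b_j$. By \eqref{eq:tv} and
\eqref{eq:scales}, the laws of $(X_1,\ldots,X_{n_j})$ under $\P_b$ and $\P_{b'}$ are at total
variation distance at most $1/j$. On the other hand,
$|\theta_1(b)-\theta_1(b')|=j\,r_{n_j}/32$.

Take $b=0$. Then the intercept vanishes, so a consistent rule selects $\{2\}$ with probability
tending to one under $\P_0$. It does the same under $\P_{b'}$ at sample size $n_j$. This proves the
second part.

For the first part we use the standard randomization argument for individual lower bounds, as in
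\cite{agk}. Let
\[
p_j(b)=\P_b\big(|\widetilde\theta_{n_j}-\theta_1(b)|\ge j\,r_{n_j}/64\big).
\]
No value of $\widetilde\theta_{n_j}$ is at distance less than $j\,r_{n_j}/64$ from both
$\theta_1(b)$ and $\theta_1(b')$. Hence $p_j(b)+p_j(b')\ge1-1/j$. Integrating over independent fair
bits gives $\int p_j\,db\ge(1-1/j)/2$. By Fatou's lemma applied to $1-p_j$, we get
$\int\limsup_jp_j\,db\ge1/2$. Some $b$ therefore satisfies $\limsup_jp_j(b)\ge1/2$, which proves
the first part. \qed

\subsection{Proof of Proposition \ref{prop:key}}

We use the dependence coefficients of Wu \cite{wu} and the Efron--Stein inequality \cite{steele}.
The latter states that a square integrable function $T$ of independent variables satisfies
$\Var T\le\frac12\sum_j\E(T-T^{(j)})^2$, where $T^{(j)}$ is obtained by replacing the $j$th variable
by an independent copy. It extends to countably many variables by martingale convergence.

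For $k\ge0$, let $\delta_k$ be the $L^2$ norm of the change in $Y_k$ when $\eta_0$ is replaced by an
independent copy. Then $\delta_0\le2\|Y_0\|_2$. For $k\ge1$, equation \eqref{eq:model} and the
independence of $\eta_k$ from the past give
\[
\delta_k\le\sum_{i=1}^kc_i\,\delta_{k-i},\qquad
c_i=\alpha_i(f_{\theta^*})+\|\eta_0\|_2\,\alpha_i(M_{\theta^*})\le C\alpha_i .
\]
Set $c_0=\alpha_0=0$. Then $\delta\le\delta_0\sum_{i\ge0}c^{*i}$, and
$\sum_ic_i=\rho_2(\theta^*,P^*)<1$. Lemma \ref{lem:conv} with $w_k=k^s$ shows that
\[
\sum_kk^s\delta_k^2<\infty\qquad\text{and}\qquad\sum_kk^s(\alpha*\delta)_k^2<\infty .
\]
Put $\tau_t^2=\sum_{k\ge t}\delta_k^2$ and $\sigma_t^2=\sum_{k\ge t}(\alpha*\delta)_k^2$. Since
$\sum_{t=1}^kt^{s-1}\le k^s/s$, we obtain
\begin{equation}\label{eq:tausigma}
\sum_{t\ge1}t^{s-1}(\tau_t^2+\sigma_t^2)<\infty .
\end{equation}

Let $\psi$ be one coordinate of $J_{\theta^*}$, and let $Z=(Y_0,Y_{-1},\ldots)$. Write
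\[
\psi_t(y,z)=\psi(y_{t-1},\ldots,y_1,z_0,z_{-1},\ldots),\qquad
\overline\psi_t(y)=\int\psi_t(y,z)\,\nu^*(dz).
\]
We have to bound $\psi_t(Y,Z)-\overline\psi_t(Y)$. The observations depend on $Z$, so we first
decouple them. Let $\eta'$ be an independent copy of $\eta$. Let $Y'$ be the solution of
\eqref{eq:model} driven by $\eta'_u$ for $u\le0$ and by $\eta_u$ for $u\ge1$. Then $Y'$ is
independent of $(\eta_u)_{u\le0}$, and hence of $Z$. Decompose
\begin{equation}\label{eq:three}
\psi_t(Y,Z)-\overline\psi_t(Y)=\big[\psi_t(Y,Z)-\psi_t(Y',Z)\big]
+\big[\psi_t(Y',Z)-\overline\psi_t(Y')\big]+\big[\overline\psi_t(Y')-\overline\psi_t(Y)\big].
\end{equation}

The first and third brackets are each bounded in absolute value by
$\sum_{u=1}^{t-1}\alpha_{t-u}|Y_u-Y'_u|$. Given $\eta_1,\eta_2,\ldots$, the variables $Y_u$ and $Y'_u$
are independent with the same law. The conditional Efron--Stein inequality gives
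\[
\|Y_u-Y'_u\|_2^2=2\,\E\Var(Y_u\mid\eta_1,\eta_2,\ldots)\le\sum_{j\ge0}\delta_{u+j}^2=\tau_u^2 .
\]

The second bracket in \eqref{eq:three} is centered given $Y'$. Replacing $\eta_{-j}$ by a fresh copy
leaves $Y'$ unchanged. In $Z$ it changes only the $Y_{-i}$ with $0\le i\le j$, by $\delta_{j-i}$ in
$L^2$ norm, and $Y_{-i}$ enters $\psi_t$ at lag $t+i$. The Efron--Stein and Minkowski inequalities
give
\[
\big\|\psi_t(Y',Z)-\overline\psi_t(Y')\big\|_2^2
\le\sum_{j\ge0}\Big(\sum_{i=0}^j\alpha_{t+i}\,\delta_{j-i}\Big)^2
\le\sum_{j\ge0}(\alpha*\delta)_{t+j}^2=\sigma_t^2 .
\]

We sum over the coordinates of $J_{\theta^*}$ and use that $t^{(s-1)/2}$ is non-increasing:
\[
t^{(s-1)/2}\|e_t\|_2\le C\sum_{u=1}^{t-1}\alpha_{t-u}\,u^{(s-1)/2}\tau_u+C\,t^{(s-1)/2}\sigma_t .
\]
Convolution with the summable sequence $\alpha$ preserves $\ell^2$. By \eqref{eq:tausigma}, the
right side is therefore square summable. \qed

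\subsection{Proof of Proposition \ref{prop:score}}

Put
\[
T_n=\frac{|S_n|}n+\W(P_n,P^*)+\zeta_n+\frac1n .
\]
By Lemmas \ref{lem:pert} and \ref{lem:lil}, $T_n\to0$ and $\beta_n\to0$ almost surely. For
$\nu\in\B$, let $\theta(\nu)$, $P(\nu)$ and $\nu^+$ be the estimator, the residual law and the new
law produced from $\nu$ by one pass of Algorithm \ref{algo}. Almost surely, the following bounds
hold for all $\nu\in\B$ once $n$ exceeds an index that does not depend on $\nu$.

By \eqref{eq:exp1} with $m=\{1,\ldots,d\}$, and by \eqref{eq:pert1},
\[
|\theta(\nu)-\theta^*|\le C\,\frac{|S_n(\nu)|}n\le C\big(T_n+\beta_n\db(\nu,\nu^*)\big).
\]
By \eqref{eq:pert2} and the ergodic theorem for $(V_t)$,
\[
\W(P(\nu),P^*)\le\frac1n\sum_{t=1}^n\big|\eta_t(\theta(\nu);\nu)-\eta_t\big|+\W(P_n,P^*)
\le C\big(T_n+\beta_n\db(\nu,\nu^*)\big).
\]
Both bounds tend to zero uniformly on $\B$. So Lemma \ref{lem:stab} applies and gives, for a
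constant $C_1$,
\begin{equation}\label{eq:contr}
\db(\nu^+,\nu^*)\le C_1T_n+C_1\beta_n\,\db(\nu,\nu^*).
\end{equation}
For large $n$, the right side is at most $1$ on $\B$, and $C_1\beta_n\le1/3$. All the iterates
$\nu_j$ then stay in $\B$, and iterating \eqref{eq:contr} gives
\begin{equation}\label{eq:iter}
\db(\nu_K,\nu^*)\le2C_1T_n+(C_1\beta_n)^K\mu .
\end{equation}
For $K\ge\log n$ the last term is at most $\mu/n$. Hence $\db(\widehat\nu_n,\nu^*)\le CT_n$, and
\eqref{eq:pert1} yields
\[
\frac1n\big|S_n(\widehat\nu_n)-S_n\big|\le C(\zeta_n+\beta_nT_n).
\]
Under $\Sz(1)$, $\zeta_n=o(n^{-1/2})$ almost surely, while $T_n$ is $O_P(n^{-1/2})$ and almost surely
$O(\sqrt{\log\log n/n})$. Under $\Sz(s)$ with $s<1$, both $\zeta_n$ and $T_n$ are almost surely
$o(n^{-s/2})$. Since $\beta_n\to0$, the proposition follows.

For fixed $K$, \eqref{eq:iter} adds $O(\beta_n^{K+1})$ to the last bound. In the setting of Remark
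\ref{rem:K} this is $O(n^{-(K+1)(\gamma-1)})=o(n^{-1/2})$, which proves that remark. \qed

\subsection{Technical Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:conv}
Let $w_0=0$, and let $w_k>0$ for $k\ge1$ with $w_k/k$ non-increasing. For a non-negative summable
sequence $x=(x_k)_{k\ge0}$, put $|x|_1=\sum_kx_k$ and $|x|_w=(\sum_kw_kx_k^2)^{1/2}$. Then
\[
|x*y|_w\le|x|_w|y|_1+|x|_1|y|_w .
\]
If $|x|_1<1$ and $|x|_w<\infty$, then $y=\sum_{i\ge0}x^{*i}$ satisfies $|y|_1+|y|_w<\infty$.
\end{lemma}

\begin{proof}
The hypothesis gives $w_{i+j}\le w_i+w_j$, so $\sqrt{w_{i+j}}\le\sqrt{w_i}+\sqrt{w_j}$. Therefore
$\sqrt w\,(x*y)\le(\sqrt w\,x)*y+x*(\sqrt w\,y)$ term by term, and Young's inequality gives the first
claim. By induction, $|x^{*i}|_w\le i\,|x|_1^{i-1}|x|_w$. This bound and $|x^{*i}|_1=|x|_1^i$ are
summable in $i$.
\end{proof}

\begin{lemma}\label{lem:quad}
Assume \textbf{A1--A4}. The following statements hold almost surely, uniformly in $\nu\in\B$. For
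$m\supseteq m^*$,
\begin{align}
\widehat\theta(m;\nu)-\theta^*&=-\big(\Pi_m+o(1)\big)\frac{S_n(\nu)}n,\label{eq:exp1}\\
2L_n\big(\widehat\theta(m;\nu);\nu\big)-2L_n(\theta^*;\nu)
&=\frac1{2n}S_n(\nu)^\top\big(\Pi_m+o(1)\big)S_n(\nu).\label{eq:exp2}
\end{align}
For $m\not\supseteq m^*$, $\Lambda_n(m;\nu)/n$ tends to a negative constant. The same statements
hold for the ideal contrast.
\end{lemma}

\begin{proof}
For $i=0,2$, we have $\partial_\theta^iq_t(\theta;\nu)=Q_i(Y_t,J^t_\theta[\nu])$ and
$\partial_\theta^iq_t(\theta)=Q_i(Y_t,J^t_\theta)$ for a fixed function $Q_i$. On the set where the
coordinate $M$ is at least $\underline h$, this function is continuous and
$|Q_i(y,J)|\le C(1+|y|+|J|)^{p+2}$. Let $\omega_i(r,\epsilon)$ be its modulus of continuity at
distance $\epsilon$, on the part of this set where $|y|,|J|\le r$. For $t\ge N$, \eqref{eq:crude}
gives
\[
\sup_{\nu\in\B}\big\|\partial_\theta^iq_t(\theta;\nu)-\partial_\theta^iq_t(\theta)\big\|_\Theta
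\le\omega_i\Big(|Y_t|+CR_t,\ \sum_{k\ge N}\alpha_k\big(|Y_{t-k}|+2\mu+1\big)\Big).
\]
For fixed $N$, the right side is stationary and ergodic in $t$. It is dominated by the integrable
variable $C(|Y_t|+R_t)^{p+2}$, and it tends to zero as $N\to\infty$. The ergodic theorem, followed by
dominated convergence in $N$, shows that the Ces\`aro means of the left side tend to zero. Combining
this with the ergodic theorem in the space of continuous functions on $\Theta$, we get
\begin{equation}\label{eq:ulln}
\sup_{\nu\in\B}\Big\|\frac1n\sum_{t=1}^n\partial_\theta^iq_t(\theta;\nu)
-\E\big[\partial_\theta^iq_0(\theta)\big]\Big\|_\Theta\xrightarrow[n\to\infty]{a.s.}0,
\qquad i=0,2 .
\end{equation}
The limits are continuous in $\theta$. With $H_\theta=(M^0_\theta)^p$, conditioning on the past gives
\[
\E q_0(\theta)-\E q_0(\theta^*)=\E\Big[\frac{H_{\theta^*}}{H_\theta}
-\log\frac{H_{\theta^*}}{H_\theta}-1+\frac{(f^0_\theta-f^0_{\theta^*})^2}{H_\theta}\Big].
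\]
By \textbf{A1}, this is positive for $\theta\ne\theta^*$. If $m\not\supseteq m^*$, the compact set
$\Theta(m)$ does not contain $\theta^*$, and the claim about $\Lambda_n(m;\nu)$ follows from
\eqref{eq:ulln}.

If $m\supseteq m^*$, \eqref{eq:ulln} shows that $v=\widehat\theta(m;\nu)-\theta^*$ tends to zero
uniformly in $\nu$. The estimator is then eventually interior to $\Theta$, so the derivatives of the
contrast in the coordinates of $m$ vanish there. By \eqref{eq:ulln} with $i=2$, the Hessian of
$-2L_n(\cdot\,;\nu)/n$ is $F+o(1)$ on the segment from $\theta^*$ to $\theta^*+v$. Hence the
coordinates in $m$ of $S_n(\nu)+n(F+o(1))v$ are zero. As $v$ is supported on $m$, this gives
\eqref{eq:exp1}. By Taylor's formula, the left side of \eqref{eq:exp2} equals
$-S_n(\nu)^\top v-\frac n2v^\top(F+o(1))v$. Substituting \eqref{eq:exp1} and using
$\Pi_mF\,\Pi_m=\Pi_m$ gives \eqref{eq:exp2}. The argument for the ideal contrast is the same.
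\end{proof}

\begin{lemma}\label{lem:pert}
Assume \textbf{A3--A4}. For all $n$, all $\nu\in\B$ and all $\theta\in\Theta$,
\begin{align}
\frac1n\big|S_n(\nu)-S_n\big|&\le C\big(\zeta_n+\beta_n\db(\nu,\nu^*)\big),\label{eq:pert1}\\
\frac1n\sum_{t=1}^n\big|\eta_t(\theta;\nu)-\eta_t\big|
&\le C\Big(\zeta_n+\beta_n\db(\nu,\nu^*)+|\theta-\theta^*|\,\frac1n\sum_{t=1}^nV_t\Big).
\label{eq:pert2}
\end{align}
Almost surely, $\beta_n=O(\Ab_n)=o(1)$. Under $\Sz(s)$, $\zeta_n=o(n^{-s/2})$ almost surely.
\end{lemma}

\begin{proof}
Let $\Delta_t=|J^t_{\theta^*}[\nu]-J^t_{\theta^*}|$. By \eqref{eq:crude} and \eqref{eq:lipnu},
\begin{equation}\label{eq:Delta}
\Delta_t\le CR_t\qquad\text{and}\qquad\Delta_t\le e_t+A_t\,\db(\nu,\nu^*).
\end{equation}
The residuals satisfy
\[
\eta_t(\theta;\nu)-\eta_t=
\frac{f^t_{\theta^*}-f^t_\theta[\nu]+\eta_t\big(M^t_{\theta^*}-M^t_\theta[\nu]\big)}{M^t_\theta[\nu]} .
\]
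By \textbf{A3}, \eqref{eq:crude} and the convexity of $\Theta$, it follows that
\begin{equation}\label{eq:res}
|\eta_t(\theta;\nu)-\eta_t|\le C(1+|\eta_t|)\big(\Delta_t+R_t|\theta-\theta^*|\big).
\end{equation}
With \eqref{eq:Delta}, this proves \eqref{eq:pert2}.

Next, $\partial_\theta q_t(\theta^*)=B_t\,\chi(\eta_t)$, where $B_t$ is the $d\times2$ matrix
$(\partial_\theta f^t_{\theta^*},\partial_\theta M^t_{\theta^*})/M^t_{\theta^*}$. Here
$\chi(x)=(-2x,2-2x^2)^\top$ if $p=2$, and $\chi(x)=(0,1-x)^\top$ if $p=1$. In the same way,
$\partial_\theta q_t(\theta^*;\nu)=\overline B_t\,\chi(\overline\eta_t)$, where $\overline B_t$ is
formed from the averaged functions and $\overline\eta_t=\eta_t(\theta^*;\nu)$. By \textbf{A3} and
\eqref{eq:crude}, $|\overline B_t|\le CR_t$ and $|\overline B_t-B_t|\le CR_t\Delta_t$. By
\eqref{eq:res} and the bound $\Delta_t\le CR_t$,
\[
|\chi(\overline\eta_t)-\chi(\eta_t)|
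\le C\big(1+|\eta_t|+|\overline\eta_t|\big)^{p-1}|\overline\eta_t-\eta_t|
\le C(1+|\eta_t|)^pR_t^{p-1}\Delta_t .
\]
Consequently,
\[
\big|\partial_\theta q_t(\theta^*;\nu)-\partial_\theta q_t(\theta^*)\big|
\le|\overline B_t|\,|\chi(\overline\eta_t)-\chi(\eta_t)|+|\overline B_t-B_t|\,|\chi(\eta_t)|
\le CV_t\Delta_t ,
\]
and \eqref{eq:pert1} follows from \eqref{eq:Delta}.

The sequence $(A_t)$ decreases to zero. Summation by parts gives
$\beta_n\le\Ab_n\sup_kk^{-1}\sum_{t\le k}V_t$, and this supremum is almost surely finite. Finally,
for $n>N$, the Cauchy--Schwarz inequality gives
\[
n^{s/2}\zeta_n\le n^{s/2-1}\sum_{t=1}^NV_te_t
+\Big(\frac1n\sum_{t=1}^nV_t^2\Big)^{1/2}\Big(\sum_{t>N}t^{s-1}e_t^2\Big)^{1/2}.
\]
The last series converges almost surely by Proposition \ref{prop:key}. Letting $n\to\infty$ and then
$N\to\infty$ proves the last claim.
\end{proof}

\begin{lemma}\label{lem:stab}
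Assume \textbf{A4}. If $\epsilon=|\theta-\theta^*|+\W(P,P^*)$ is small enough, then
$\rho_1(\theta,P)<1$ and $\db(\nu_{\theta,P},\nu^*)\le C\epsilon$.
\end{lemma}

\begin{proof}
Integrate the first derivatives along the segment from $\theta^*$ to $\theta$. This shows that
$f_\theta-f_{\theta^*}$ and $M_\theta-M_{\theta^*}$ have Lipschitz coefficients at most
$\alpha_k|\theta-\theta^*|$. Also, $\int|x|\,dP\le\|\eta_0\|_2+\epsilon$. Hence
$\rho_1(\theta,P)\le\rho_2(\theta^*,P^*)+C\epsilon$, which is below a fixed $\rho<1$ for small
$\epsilon$.

Take i.i.d.\ pairs $(\widetilde\eta_t,\eta_t)$ with marginals $P$ and $P^*$ and with
$\E|\widetilde\eta_t-\eta_t|=\W(P,P^*)$. The corresponding solutions $\widetilde Y$, with parameter
$\theta$, and $Y$, with parameter $\theta^*$, are jointly stationary and integrable. Write
$\widetilde y$ and $y$ for their values before time $0$. Then
\begin{align*}
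\widetilde Y_0-Y_0={}&\big[f_\theta(\widetilde y)-f_\theta(y)\big]
+\widetilde\eta_0\big[M_\theta(\widetilde y)-M_\theta(y)\big]\\
&+(f_\theta-f_{\theta^*})(y)+\widetilde\eta_0\,(M_\theta-M_{\theta^*})(y)
+(\widetilde\eta_0-\eta_0)M_{\theta^*}(y).
\end{align*}
The pair $(\widetilde\eta_0,\eta_0)$ is independent of $(\widetilde y,y)$. The first line therefore
has $L^1$ norm at most $\rho\,\E|\widetilde Y_0-Y_0|$, and the second at most $C\epsilon\,\E R_0$. So
$\E|\widetilde Y_0-Y_0|\le C\epsilon/(1-\rho)$. By stationarity, the same bound holds at every time.
\end{proof}

\begin{lemma}\label{lem:lil}
Assume \textbf{A3--A4}. Then $S_n/\sqrt n$ converges in law to $\mathcal N(0,G)$, and for every
positive semidefinite matrix $\Gamma$,
\begin{equation}\label{eq:lil}
\limsup_{n\to\infty}\frac{S_n^\top\Gamma S_n}{2n\log\log n}
=\lambda_{\max}\big(\Gamma^{1/2}G\,\Gamma^{1/2}\big)\qquad a.s.
\end{equation}
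Moreover, $\W(P_n,P^*)$ is $O_P(n^{-1/2})$ and almost surely $O(\sqrt{\log\log n/n})$.
\end{lemma}

\begin{proof}
In the notation of the proof of Lemma \ref{lem:pert}, $\E\chi(\eta_t)=0$ and $B_t$ depends only on
the past. So the vectors $\partial_\theta q_t(\theta^*)$ are stationary, ergodic, square integrable
martingale differences. The central limit theorem is that of Billingsley \cite{billingsley}. For each
unit vector $v$, Stout's law of the iterated logarithm \cite{stout} gives
\[
\limsup_{n\to\infty}\frac{v^\top\Gamma^{1/2}S_n}{\sqrt{2n\log\log n}}
=\big(v^\top\Gamma^{1/2}G\,\Gamma^{1/2}v\big)^{1/2}\qquad a.s.
\]
A leading eigenvector $v$ gives the lower bound in \eqref{eq:lil}. For the upper bound, use
$|x|\le(1-\epsilon)^{-1}\max_vv^\top x$, where $v$ runs over a finite $\epsilon$-net of the unit
sphere, and let $\epsilon\to0$.

Let $F_\eta$ be the distribution function of $\eta_0$. Then $n\W(P_n,P^*)$ is the norm in $L^1(\R)$ of
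the sum of the $n$ i.i.d.\ centered elements $\mathbf 1_{\{\eta_t\le\,\cdot\,\}}-F_\eta$. Each has norm
at most $|\eta_t|+\E|\eta_0|$, which is square integrable. Since $\E|\eta_0|^3<\infty$,
\[
\E\,\W(P_n,P^*)\le n^{-1/2}\int_\R\sqrt{F_\eta(x)(1-F_\eta(x))}\,dx\le Cn^{-1/2}.
\]
This gives the bound in probability. The almost sure bound follows from \cite[Theorem 8.6]{lt}: for
i.i.d.\ centered square integrable elements of a separable Banach space, the partial sums divided by
$\sqrt{n\log\log n}$ are almost surely bounded as soon as they are bounded in probability.
\end{proof}

\end{document}
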